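# How Many Models Does It Take to Avoid Nonsense?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hanneke, Kalai, Kamath and Tzamos showed that a learner may need exponentially many invalidity queries to find one generative model that fits the data and avoids nonsense, while polynomially many suffice if it may combine several. We ask how many it must combine. For every bounded convex loss and every $k\ge3$, we determine up to constant factors the least excess loss that a query-efficient learner can guarantee with $k$ models. For the smoothed log-loss with cap $M$ and invalidity $\varepsilon_2$, it is
$$\Theta\Big(\frac1k+\frac{\min\{M,\log(1/\varepsilon_2)\}}{k^2}\Big),$$
where the previous bound was $O(M/k)$. On a family $Q$, this loss is reached with a number of queries logarithmic in $|Q|$. Beating it by a large enough constant factor requires more than $|Q|/4$ queries, however the models are combined.

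## 1 Introduction

A generative model is trained once and run many times, so the size of the finished generator matters. In the framework of Hanneke, Kalai, Kamath and Tzamos [HKKT18], a learner sees samples from a distribution $p$ and may ask whether any point is invalid. It must produce a generator that is invalid with probability at most $\varepsilon_2$ and whose loss is within $\varepsilon_1$ of the best valid model in a family $Q$. They show that returning a single member of $Q$ can take exponentially many queries. For losses bounded by $M$, they give a query-efficient learner whose generator contains $O(M/\varepsilon_1)$ members. We study what lies between these two results.

Suppose we want to generate formulas that compile. Many candidate models fit the corpus equally well. One of them never errs, and each of the others has its own repertoire of mistakes. Searching for the flawless model is slow. Instead, we can let one model propose a formula and release it only if a second model could also have written it. This is the filter of [HKKT18]. It removes private mistakes, but it also removes correct formulas known only to the proposer. Adding models reduces the damage, but each one must be stored and evaluated.

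To see what might be possible, suppose each correct formula is known to a random $\theta$ fraction of the candidates. With $k$ models, the filter loses a $\theta(1-\theta)^{k-1}$ fraction of the data, which can be of order $1/k$. Now let any of the $k$ models propose. Some pair knows a given formula with probability about $k^2\theta^2/2$, and this exceeds the coverage $\theta$ of a single model once $\theta$ passes about $2/k^2$. The catch is that such a formula receives only a $2/k$ share of its original probability. The right number of models therefore depends on how severely the loss punishes dilution.

We make this precise using the *gain* $G(t)=L(0)-L(t)$ of a loss $L$. Define
$$\rho_k(\eta)=\sup_{t>0}\frac{\big(G(kt)/k-G(\eta t)\big)_+^2}{G(t)}.$$
Let $\mathcal E_k$ be the least excess loss that can be guaranteed with $k$ models and $o(|Q|)$ queries. Section 2 gives the definitions. Our main result is that for every bounded convex loss, $k\ge3$ and $\varepsilon_2\le1/6$,
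$$\tfrac1{33}\,\rho_k(3\varepsilon_2)\ \le\ \mathcal E_k\ \le\ 10\,\rho_k(\varepsilon_2/2).$$
The lower bound, in Section 3, allows an arbitrary rule for combining the models. The upper bound, in Section 4, uses one rule for all losses.

For the linear loss the formula gives $\Theta(M/k)$, so the generator of [HKKT18] has optimal size in the worst case over losses. For their smoothed log-loss it gives $\Theta(1/k+\Lambda/k^2)$, where $\Lambda=\min\{M,\log(1/\varepsilon_2)\}$. The number of models needed for excess loss $\varepsilon_1\le1$ is thus
$$\Theta\Big(\frac1{\varepsilon_1}+\sqrt{\frac{\Lambda}{\varepsilon_1}}\Big).$$
For text, a useful cap $M$ grows linearly with document length. At fixed $\varepsilon_1$, the number of models need only grow with the square root of that length, and it stops growing once $M$ exceeds $\log(1/\varepsilon_2)$. We also find the exact coefficient of $\Lambda$ for each $k$.

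Section 5 shows that the log-loss bound is attainable in polynomial time with $k^2$ calls to the optimization oracle of [HKKT18]. It extends the tradeoff to partial validity, where their generator may contain all of $Q$. It also shows that their fallback point cannot be dispensed with, and that the log-loss lower bound applies to general programs. One gap remains: for the non-convex capped log-loss, our upper bound has $(\log k)/k$ where the lower bound has $1/k$.

### 1.1 Related Work

The closest work is [HKKT18]. We take three ideas from it: confirming one model's output by another's support, sending rejected mass to a fixed valid point, and estimating invalidity with bounded importance weights. Our hard instance extends their example of a hidden valid model. Rittler and Chaudhuri [RC24] reduce the number of queries when $p\in Q$ or the valid region comes from a VC class. Kong and Chaudhuri [KC23] adapt the algorithm of [HKKT18] to GANs. We know of no earlier lower bound on the number of models, beyond the impossibility of proper learning.

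Sampling where models agree has been used for copyright protection by Vyas, Kakade and Barak [VKB23], and for safety by Kalai, Kalai and Zamir [KKZ25]. The consensus sampler of [KKZ25] proposes from a mixture and then accepts or abstains, as ours does. That work takes the models as given, assumes that some are safe, and optimizes the tradeoff between risk and abstention. Here the learner chooses the models, all of them may be unsafe, and the benchmark is the loss of a valid model that it may never find.

In classification, the analogous question of how few hypotheses must be combined is studied in [AHLZ24]. Our elimination step is a randomized relative of the halving algorithm [Lit88].

## 2 Problem Formulation

Let $Q$ be a finite family of at least two probability densities on a $\sigma$-finite measure space. Counting measure gives the discrete case. Write $\operatorname{supp}q=\{x:q(x)>0\}$. An unknown set $W$ consists of the invalid points. The learner knows $Q$, draws samples from a distribution $p$ with $p(W)=0$, and queries membership in $W$.

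A loss is a non-constant, non-increasing function $L:[0,\infty)\to[0,M]$. Put
$$\mathrm{Loss}(q)=\mathbb E_{x\sim p}L(q(x)),\qquad \mathrm{Inv}(q)=\int_Wq .$$
We assume that some model has $\mathrm{Inv}(q)=0$, and let $q^*$ have the least loss among such models. The gain $G=L(0)-L$ is non-decreasing with $G(0)=0$, and it is concave when $L$ is convex.

A *generator* is a function $\hat q\ge0$ with $\int\hat q\le1$. Its remaining mass goes to a valid fallback symbol $\bot$, which earns no gain. Using a training example in place of $\bot$ preserves invalidity and cannot increase the loss.

**Definition 1.** A generator is a *$k$-ensemble* if $\hat q(x)=\phi(q_1(x),\dots,q_k(x))$ for some $q_1,\dots,q_k\in Q$ and some measurable rule $\phi$.

**Definition 2.** A learner *succeeds* if, with probability at least $3/4$, it returns a $k$-ensemble with $\mathrm{Inv}(\hat q)\le\varepsilon_2$ and $\mathrm{Loss}(\hat q)\le\mathrm{Loss}(q^*)+\varepsilon_1$. For fixed $L$ and $\varepsilon_2$, let $\mathcal E_k$ be the infimum of those $\varepsilon_1\ge0$ for which some learner succeeds on all instances with $o(|Q|)$ queries.

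The two losses proposed in [HKKT18] are the *capped log-loss* $\min\{M,\log(1/t)\}$ and the convex *smoothed log-loss* $\log(1/(t+e^{-M}))$. We take $M\ge1$ and hold both constant beyond $t=1$. Their gains are
$$G_c(t)=\min\{M,(\log(e^Mt))_+\},\qquad G_s(t)=\log(1+e^M\min\{t,1\}).$$
The second is bounded by $M+\log2$ rather than $M$, which changes our sample and query counts only by constants. We will use
$$G_c\le G_s\le G_c+\log2,\qquad G_s(t)\le e^Mt,\qquad G(ct)\le G(t)+\log c\quad(c\ge1),\tag{1}$$
where the last inequality holds for both gains. Finally, write
$$B_j(\theta)=\binom kj\theta^j(1-\theta)^{k-j},\qquad P(\theta)=\sum_{j\ge2}B_j(\theta).$$

**Remark 1.** The rule $\phi$ may depend on everything the learner has seen. Mixtures, products, minima and medians are all ensembles, with or without renormalization. So is the filter of [HKKT18]. Section 5.4 allows the rule to inspect $x$ as well.

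## 3 Small Ensembles

### 3.1 Example: One or Two Models

The hard instances for proper learning in [HKKT18] are easy for ensembles. Their instance for boxes charges a loss only where $q(x)=0$. The uniform distribution on the whole cube, scaled by $\varepsilon_2$, has no loss and invalidity at most $\varepsilon_2$. In their second instance, each model splits its mass between one common point and one private point, and the minimum of any two models is optimal.

A lower bound for ensembles needs data on which models rarely agree. It must also prevent the rule from compensating by putting extra mass on the places where they do agree. We arrange this with a *decoy* region, which contains no data but looks like agreement to every rule.

### 3.2 Impossibility of Learning with Few Models

**Theorem 1.** *Let $H\ge G$ be concave and non-decreasing with $H(0)=0$. Suppose*
$$\varepsilon_1<\frac1{33}\sup_{t>0}\frac{\big(G(kt)/k-H(3\varepsilon_2t)\big)_+^2}{H(t)} .$$
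*For every $N\ge4k$, there is a family of $N$ models on which success requires more than $N/4$ queries, even if $p$ is known. In particular, $\mathcal E_k\ge\rho_k(3\varepsilon_2)/33$ for convex losses.*

The instance has parameters $v>0$ and $\theta\in(0,1]$. Take the following disjoint intervals in $\mathbb R$, with Lebesgue measure.

- The *data region* $Y$ has length $1/(3\theta v)$, and $p$ is uniform on it. Partition it so that a uniform point belongs to each of the $N$ supports independently with probability $\theta$.
- The *decoy region* $Z$ has length $k/(3v)$. Partition it in the same way, with probability $1/k$.
- For each $i\in[N]$, the *private region* $J_i$ has length $1/(3v)$ and belongs only to the $i$th support.

Each support has length $1/v$, and $q_i$ has density $v$ on its support. The valid set is $Y\cup Z\cup J_{i^*}$, where $i^*$ is uniform in $[N]$. Thus $q^*=q_{i^*}$, and its expected gain is $\theta G(v)$.

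We may assume that the output uses a set $I$ of exactly $k$ distinct models, since a rule can duplicate or ignore arguments.

**Lemma 1.** *A learner making at most $N/4$ queries has $i^*\notin I$ with probability at least $1/2$.*

*Proof.* Fix the learner's coins and samples, which are independent of $i^*$. Run it with every query in a private region answered "invalid". This run touches at most $N/4$ private regions and selects $k\le N/4$ models. With probability at least $1/2$, the index $i^*$ is in neither group, and then the actual run is identical. ∎

**Lemma 2.** *Suppose $i^*\notin I$ and $\mathrm{Inv}(\hat q)\le\varepsilon_2$. With $P=P(\theta)$,*
$$\mathbb E_pG(\hat q)\le k\theta\,H(3\varepsilon_2v/k)+P\,H(3v/P),\tag{2}$$
*where the last term is zero if $P=0$. If $\theta\le1/k$, then also*
$$\mathbb E_pG(\hat q)\le k\theta\,H(3\varepsilon_2v/k)+3e(k\theta)^2H(v/k).\tag{3}$$

*Proof.* The value $\hat q(x)$ depends only on the set $S\subseteq I$ of selected models that support $x$. Let $a_j$ be its average over sets of size $j$.

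The complement of all supports has infinite measure, so $a_0=0$. The regions $J_i$ with $i\in I$ are invalid and receive total mass $ka_1/(3v)$, so $a_1\le3\varepsilon_2v/k$. Put $m=\sum_{j\ge2}B_j(\theta)a_j$. Jensen's inequality and $B_1(\theta)\le k\theta$ give
$$\mathbb E_pG(\hat q)\le k\theta\,H(3\varepsilon_2v/k)+P\,H(m/P).$$
The mass on $Y$ is at most one, so $m\le3\theta v\le3v$. This proves (2).

The mass on $Z$ is also at most one, so $\sum_jB_j(1/k)a_j\le3v/k$. For $\theta\le1/k$ and $j\ge2$,
$$\frac{B_j(\theta)}{B_j(1/k)}\le(k\theta)^j(1-1/k)^{-(k-j)}\le e(k\theta)^2.\tag{4}$$
Hence $m\le3e(k\theta)^2v/k$. By concavity, $P\,H(m/P)$ is non-decreasing in $P$. Since $P\le(k\theta)^2/2$,
$$P\,H(m/P)\le\tfrac12(k\theta)^2H(6ev/k)\le3e(k\theta)^2H(v/k).\qquad∎$$

*Proof of Theorem 1.* Choose $t$ so that $d=G(kt)/k-H(3\varepsilon_2t)$ is positive and $\varepsilon_1<d^2/(33H(t))$. Set $v=kt$ and $k\theta=d/(6eH(t))$. Since $d\le H(kt)/k\le H(t)$, we have $\theta\le1/k$.

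On the event of Lemma 1, any output with invalidity at most $\varepsilon_2$ has, by (3), excess loss at least
$$k\theta d-3e(k\theta)^2H(t)=\frac{d^2}{12eH(t)}>\varepsilon_1 .$$
So for some $i^*$ the learner fails with probability at least $1/2$. ∎

## 4 Learning with $k$ Models

We now match Theorem 1 for convex losses.

### 4.1 Algorithm

Let $\eta=\varepsilon_2/2$. Our rule is
$$\phi(v_1,\dots,v_k)=\frac{v_1+\dots+v_k}{k}\cdot\begin{cases}1&\text{if at least two }v_i\text{ are positive},\\ \eta&\text{otherwise.}\end{cases}\tag{5}$$
To sample from it, choose one of the $k$ models uniformly and draw $x$ from that model. Release $x$ if another of the models supports it. Otherwise release it with probability $\eta$, and return $\bot$ with the remaining probability.

**Algorithm 1** (learning a $k$-ensemble, with slack $\xi\in(0,M]$)

1. Draw $n$ samples from $p$, and let $\overline{\mathrm{Loss}}$ denote empirical loss.
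2. Place each $q\in Q$ in bucket $\lfloor4\,\overline{\mathrm{Loss}}(q)/\xi\rfloor$. At all times, $D$ denotes the lowest non-empty bucket.
3. Draw $s$ uniformly from $\{0,\dots,T-1\}$. Repeat $s$ times: draw $q$ uniformly from $D$, draw $x\sim q$, and query $x$. If it is invalid, delete every model whose support contains it.
4. Draw $R$ independent uniform tuples from $D^k$ and apply (5) to each. Return the ensemble of least empirical loss.

Step 3 removes mistakes that many models share, and the rule suppresses the rest.

### 4.2 Analysis

Define
$$r(\theta,v)=\theta G(v)-B_1(\theta)G(\eta v/k)-\sum_{j\ge2}B_j(\theta)G(jv/k),$$
and let $r^*$ be its supremum over $\theta\in[0,1]$ and $v>0$.

**Theorem 2.** *Let $L$ be convex. With parameters*
$$n=\Theta\Big(\frac{kM^2}{\xi^2}\log|Q|\Big),\qquad R=\Big\lceil\frac{15M}\xi\Big\rceil,\qquad T=\Theta\Big(\frac{kM^2}{\xi^2\varepsilon_2}\log|Q|\Big),$$
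*Algorithm 1 succeeds with $\varepsilon_1=r^*+\xi$, using $n$ samples and at most $T$ queries. If $k\ge3$ and $\varepsilon_2\le1/6$, then $\mathcal E_k\le r^*\le10\rho_k(\varepsilon_2/2)$.*

The theorem follows from three lemmas, which bound the invalidity, the loss and $r^*$. Almost surely $q^*$ is never deleted. So $D$ always exists, and its members have empirical loss at most $\overline{\mathrm{Loss}}(q^*)+\xi/4$.

**Lemma 3.** *With probability at least $7/8$, all $R$ ensembles have invalidity at most $\varepsilon_2$.*

*Proof.* Let $\omega(D)=\mathbb E\,q(W\cap\operatorname{supp}q')$ for independent uniform $q,q'\in D$. This is exactly the expected fraction of $D$ deleted by one iteration of Step 3.

The fractions deleted from any one bucket sum to at most $1+\frac12+\dots+\frac1{|Q|}$, and there are at most $5M/\xi$ buckets. Averaging over $s$, the final bucket satisfies
$$\mathbb E\,\omega(D)\le\frac{5M(1+\log|Q|)}{\xi T}.$$
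An ensemble has invalidity at most $\eta+\frac1k\sum_{i\ne j}q_i(W\cap\operatorname{supp}q_j)$. The second term has expectation $(k-1)\mathbb E\,\omega(D)$. Take $T\ge80RkM(1+\log|Q|)/(\xi\varepsilon_2)$. By Markov's inequality and a union bound, this term is at most $\varepsilon_2/2$ for all $R$ tuples with probability at least $7/8$. ∎

**Lemma 4.** *With probability at least $7/8$, the output has loss at most $\mathrm{Loss}(q^*)+r^*+\xi$.*

*Proof.* Fix $D$ and a point $x$. For a random tuple, the values $v_i=q_i(x)$ are i.i.d. Let $\theta=\Pr[v_1>0]$. If $\theta>0$, let $w$ have the law of $v_1$ conditioned on being positive.

Given that exactly $j$ values are positive, they are independent copies $w_1,\dots,w_j$ of $w$. By concavity,
$$G\Big(\frac1k\sum_lw_l\Big)\ge\frac1j\sum_lG(jw_l/k).$$
Therefore $\mathbb EG(v_1)-\mathbb EG(\phi)\le\mathbb E\,r(\theta,w)\le r^*$. If $\theta=0$, the left side is $0\le r^*$. Averaging over the sample points, a random ensemble has expected empirical loss at most $\overline{\mathrm{Loss}}(q^*)+\xi/4+r^*$.

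By Markov's inequality, a variable in $[0,M]$ is at most its mean plus $\xi/4$ with probability at least $\xi/(5M)$. So one of the $R$ draws has this property, except with probability $e^{-3}<1/16$.

Finally, by Hoeffding's inequality, with probability $15/16$ the empirical losses of $q^*$ and of all $|Q|^k$ possible ensembles are accurate to $\xi/4$. Adding the four errors of $\xi/4$ proves the lemma. ∎

**Lemma 5.** *If $k\ge3$ and $\eta\le1/12$, then $r^*\le10\rho_k(\eta)$.*

*Proof.* Fix $\theta$ and $v=kt$ with $r=r(\theta,v)>0$. Put
$$g=G(kt)/k,\qquad d=g-G(\eta t),\qquad\Gamma=G(2t)-2g.$$
Concavity gives $G(jt)\ge jg$ for $j\le k$. Also $\sum_jjB_j=k\theta$ and $B_2\ge\frac{k-1}{2k}B_1^2\ge B_1^2/3$. Hence
$$r=B_1d-\sum_{j\ge2}B_j\big(G(jt)-jg\big)\le B_1d-B_1^2\Gamma/3 .$$
It follows that $0<r\le d$ and $r\Gamma\le3d^2/4$.

The convex combination of $\eta t$, $kt$ and $0$ with weights $1-\frac2k$, $\frac{2-\eta}k$ and $\frac\eta k$ is at most $2t$. So $G(2t)\ge\frac13G(\eta t)+(2-\eta)g$, which gives $\Gamma\ge g/4-d/3$. Consequently
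$$G(t)\le G(2t)=\Gamma+2g\le9\Gamma+\tfrac83d.$$
Multiplying by $r$, we obtain $rG(t)\le(\frac{27}4+\frac83)d^2\le10d^2$. ∎

For example, let $G(t)=M\min\{t,1\}^a$ with $0<a\le1$. The supremum defining $\rho_k$ is attained at $t=1/k$, so
$$\rho_k(\eta)=Mk^{a-2}(1-k^{1-a}\eta^a)_+^2 .$$
For small $\varepsilon_2$, every rate $k^{-b}$ with $1\le b<2$ therefore occurs.

### 4.3 The Log-Loss

Let $\gamma_k=\max_{\theta\in[0,1]}(\theta-P(\theta))$. The first values are $\gamma_1=1$, $\gamma_2=1/4$ and $\gamma_3=1/(6\sqrt3)$.

**Theorem 3.** *Let $k\ge1$, $\varepsilon_2\le1/20$ and $\Lambda=\min\{M,\log(1/\varepsilon_2)\}$.*

*(a) For the smoothed log-loss, $\mathcal E_k=\Theta(1/k+\Lambda/k^2)$. The lower bound also holds for the capped log-loss.*

*(b) For both losses, $\gamma_k\Lambda-5\le\mathcal E_k\le\gamma_k\Lambda+\log(4k)$.*

*Proof.* For the lower bounds, take $H=G_s$ and $U=\min\{e^M,1/(6\varepsilon_2)\}$. Then $\log U\ge\max\{1,\Lambda-\log6\}\ge\Lambda/3$. If $kt=ue^{-M}$ with $e\le u\le U$, then (1) gives
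$$G(kt)/k-H(3\varepsilon_2t)\ge\frac{\log u}{2k},\qquad H(t)\le\min\{u/k,\,2\log u\}.$$
Theorem 1 with $u=e$ gives $\Omega(1/k)$, and with $u=U$ it gives $\Omega(\Lambda/k^2)$.

For the lower bound in (b), apply Lemmas 1 and 2 with $v=Ue^{-M}$ and the $\theta$ that attains $\gamma_k$. By (1), the right side of (2) is at most
$$\tfrac12+P\log U+P\log(6/P)\le\tfrac12+P\log U+\log6 .$$
The gain of $q^*$ is at least $\theta\log U$. So the excess is at least $\gamma_k\log U-\frac12-\log6\ge\gamma_k\Lambda-5$.

For the upper bounds, let $G=G_s$. Put $g=G(v)$ and $g'=\min\{g,\log(1/\eta)\}\le\Lambda+\log2$. By (1),
$$r(\theta,v)\le(\theta-P)g'+(\theta-P-B_1)(g-g')+\log k.$$
Since $P+B_1\ge\theta$, this is at most $\gamma_k\Lambda+\log(2k)$. Evaluating the same generator under the capped loss adds at most $\log2$ to the excess. This proves (b), and also (a) for $k\le2$.

For $k\ge3$ we bound the ratio in $\rho_k(\eta)$ at $t=ue^{-M}$. If $u\le1$, it is at most $\log^2(1+ku)/(k^2u\log2)=O(1/k)$, because $\log^2(1+z)\le z$. If $u>1$, then $G(t)\ge\log2$ and the ratio is at most
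$$\frac{(G(t)+\log k)^2}{k^2G(t)}\le\frac{2G(t)}{k^2}+O(1/k).$$
The ratio vanishes unless $G(kt)>kG(\eta t)$. By (1), this forces $G(t)+\log k>k(G(t)-\log(1/\eta))$, and hence $G(t)\le2\log(1/\eta)+1$. As $G\le M+1$ too, we have $G(t)=O(\Lambda)$. ∎

The improvement requires a new rule. On the instance of Section 3.2 with $v=1$ and $\theta=1/k$, the filter of [HKKT18] applied to $k$ distinct models has excess log-loss at least $M\theta(1-\theta)^{k-1}\ge M/(ek)$.

## 5 Extensions

### 5.1 Learning with an Optimization Oracle

Algorithm 1 enumerates $Q$. The learner of [HKKT18] instead calls an oracle that minimizes empirical loss among the models whose supports avoid a given finite set. That oracle also suffices for our log-loss bound.

**Theorem 4.** *Let $k\ge3$. There is a learner making $k^2$ oracle calls that succeeds with*
$$\varepsilon_1=\frac3k+\frac{4(\Lambda+1)}{k^2}+\xi$$
*for the smoothed log-loss. For the capped log-loss, the same holds with $(6\log k)/k$ in place of $3/k$. Its time, samples and queries are polynomial in $k$, $M/\xi$, $1/\varepsilon_2$ and $\log|Q|$, if oracle calls, sampling and density evaluations have unit cost.*

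We use a variant of (5) that clips the largest value toward the second largest:
$$\tilde v_i=\max\Big\{\eta v_i,\ \min\big(v_i,\max_{j\ne i}v_j\big)\Big\}\le v_i .$$
Any fixed convex combination of the $\tilde v_i$ defines a generator, which can be sampled by proposing and accepting as before.

**Lemma 6.** *Let $k\ge3$, and draw $v_1,\dots,v_k$ without replacement from a list of $k^2$ non-negative numbers. Put $\lambda=\min\{M+1,\log(1/\eta)\}$. Then $\mathbb EG(v_1)-\mathbb EG(\phi)$ is at most:*

*(a) $M/k$ for any loss, with $\phi=\tilde v_1$;*

*(b) $3/k+4\lambda/k^2$ for $G_s$, with $\phi=\frac1k\sum_i\tilde v_i$;*

*(c) $(6\log k)/k+4\lambda/k^2$ for $G_c$, with $\phi=(1-\frac1k)\tilde v_1+\frac1{k^2}\sum_i\tilde v_i$.*

*Proof.* Only a unique maximum is clipped, which proves (a).

In (b) and (c), the rule is monotone and $G$ is constant beyond $1$, so we may assume all values are at most $1$. Rank the list, breaking ties by position. Let $z_1\ge z_2\ge z_3$ be the gains of the three highest entries drawn. Put $a=z_2-z_3$, $a'=z_1-z_3$ and $y_i=G(\tilde v_i)$. After clipping, the top gain is at least $\max\{z_2,z_1-\lambda\}$. So clipping lowers the average gain by at most $\min\{a',\lambda\}/k$.

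We claim that, conditionally on the unordered draw,
$$\mathbb EG(\phi)\ge\frac1k\sum_iy_i+\psi(a)-c_0,\tag{6}$$
for a constant $c_0$ and a non-decreasing function $\psi$ with $\psi(0)=0$.

In (b), $G(\phi)=\log(\frac1k\sum_ie^{y_i})$. Apply Jensen's inequality separately to the top two terms and to the rest. The means of these two groups differ by at least $a$. This gives (6) with $c_0=0$ and $\psi(a)=\log(1-\beta+\beta e^a)-\beta a$, where $\beta=2/k$. Here $\psi'(s)>0$ for $s>0$, and for $s\ge\log2$,
$$\frac1{\psi'(s)}=\frac1{1-\beta}\Big(1+\frac1{\beta(e^s-1)}\Big)\le3(1+ke^{-s}).$$

In (c), inequality (1) gives $G(\phi)\ge\max\{y_1-2/k,\ z_2-2\log k\}$. With probability at least $1-2/k\ge1/3$, we have $y_1\le z_3$. This gives (6) with $c_0=2/k$ and $\psi(a)=\frac13(a-2\log k)_+$.

Now condition only on the $k-2$ lowest entries drawn. The other two form a uniform pair among the $h$ list entries ranked above them. For $s\ge0$, suppose $j$ of those $h$ entries have gain above $z_3+s$, and put $\sigma(s)=(j-1)_+/h$. Then $\Pr[a'>s]\le2\sigma+2/h$ and $\Pr[a>s]\ge\sigma^2$. The conditional expectation of $\min\{a',\lambda\}/k-\psi(a)$ is therefore at most
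$$\int_0^\lambda\Big(\frac{2\sigma}k-\sigma^2\psi'(s)\Big)ds+\frac{2\lambda}{kh}\ \le\ \int_0^\lambda\min\Big\{\frac2k,\frac1{k^2\psi'(s)}\Big\}ds+\frac{2\lambda}{kh}.$$
The quantity $\mathbb E[2/h]$ is the probability that the top entry of the list is drawn, which is $1/k$. So the last term averages to $\lambda/k^2$.

The integral is at most $(2\log2+\frac32)/k+3\lambda/k^2$ in (b), and at most $(4\log k)/k+3\lambda/k^2$ in (c). Adding $c_0$ completes the proof. ∎

*Proof of Theorem 4.* Set $\eta=\varepsilon_2/2$ and $\tau=\varepsilon_2/(2k)$, so that $\lambda\le\Lambda+1$. Draw $n$ samples as in Theorem 2, and run the loop of [HKKT18] for $k^2$ rounds. In round $i$, obtain an empirical loss minimizer $q^i$ that avoids all known invalid points, and query $\lceil\tau^{-1}\log(16k^2|Q|)\rceil$ samples from it. Each $q^i$ has empirical loss at most that of $q^*$.

By a union bound, with probability $15/16$, each round $i$ excludes every $q$ with $q^i(W\cap\operatorname{supp}q)>\tau$. Then $\int_W\min(q^i,q^j)\le\tau$ for all $i\ne j$. In any tuple of distinct rounds, each clipped model thus has invalidity at most $\eta+k\tau=\varepsilon_2$, and so does the ensemble.

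Draw $R$ such tuples uniformly and return the ensemble of least empirical loss. Lemma 6 bounds the expected empirical loss of one draw. The last two paragraphs of the proof of Lemma 4 finish the argument. ∎

### 5.2 Partial Validity

Now let $q^*$ be the best model with $\mathrm{Inv}(q^*)\le\alpha$, and require $\mathrm{Inv}(\hat q)\le\alpha+\varepsilon_2$. Write $\mathcal E_k^\alpha$ for the corresponding threshold. For the log-loss, its order is governed by the total allowance $\alpha+\varepsilon_2$.

**Theorem 5.** *Let $k\ge3$. For every loss, convex or not, $\mathcal E_k^\alpha\le M/k$. If $\alpha+\varepsilon_2\le1/20$, then for the smoothed log-loss*
$$\mathcal E_k^\alpha=\Theta\Big(\frac1k+\frac{\min\{M,\log(1/(\alpha+\varepsilon_2))\}}{k^2}\Big).$$
*The same holds for the capped log-loss, with $(\log k)/k$ as the first term of the upper bound. The upper bounds are attained within $\xi$ using $\mathrm{poly}(k,M/\xi,1/\varepsilon_2,\log|Q|)$ samples and queries.*

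*Proof.* In Section 3.2, every model other than $q_{i^*}$ has invalidity $1/3>\alpha$. So the lower bound of Theorem 3 applies with $\alpha+\varepsilon_2$ in place of $\varepsilon_2$.

For the upper bounds, form buckets as in Algorithm 1 and put $K=128k^4/\varepsilon_2$. In each round, let $\bar q$ be the average of the models in $D$. For every $q\in D$, estimate $\int_W\min(q,K\bar q)$ to within $\varepsilon_2/4$, using samples from $\bar q$ with importance weights in $[0,K]$. Delete the models whose estimates exceed $\alpha+\varepsilon_2/4$. Stop when at least half of $D$ survives a round, and call the survivors $D'$.

There are $O((M/\xi)\log|Q|)$ rounds. By Hoeffding's inequality, polynomially many queries make all estimates accurate with probability $15/16$. In that case $q^*$ is never deleted, and every $q\in D'$ has $\int_W\min(q,K\bar q)\le\alpha+\varepsilon_2/2$, where $\bar q$ is the mixture from the last round.

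For uniform $q\in D'$, Markov's inequality gives $\Pr[q(x)>s]\le2\bar q(x)/s$. So for independent uniform $q,q'\in D'$,
$$\mathbb E\big(\min(q(x),q'(x))-K\bar q(x)\big)_+\le\int_{K\bar q(x)}^\infty\frac{4\bar q(x)^2}{s^2}\,ds=\frac{4\bar q(x)}K .$$
Draw a list $q^1,\dots,q^{k^2}$ independently from $D'$. With probability $15/16$,
$$\sum_{i\ne j}\int\big(\min(q^i,q^j)-K\bar q\big)_+\le\varepsilon_2/2 .$$
Every tuple of distinct list entries then satisfies $\int_W\min(q_i,\max_{j\ne i}q_j)\le\alpha+\varepsilon_2$ for each $i$.

Select a tuple as in Theorem 4. For a general loss, use Lemma 6(a) with $\eta=0$. For the log-losses, use Lemma 6(b) or (c) with $\eta=(\alpha+\varepsilon_2)/k$, and multiply the generator by $1-1/k$. Its invalidity is at most $(1-1/k)(1+1/k)(\alpha+\varepsilon_2)$. By (1), the rescaling costs at most $2/k$. The factor $1/k$ in $\eta$ costs a further $O((\log k)/k^2)$. ∎

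### 5.3 The Fallback Is Necessary

One might hope to avoid $\bot$ by resampling until a proposal is accepted. The result is still an ensemble, now with total mass one. The next theorem shows that such ensembles cannot be both small and query-efficient, whatever their loss.

**Theorem 6.** *For every $\delta>0$ and $N\ge4k$, there is a family of $N$ models with the following property. For any learner making at most $N/(4k)$ queries, there is an instance on which, with probability at least $1/2$, its $k$-ensemble satisfies $\mathrm{Inv}(\hat q)\ge(1-\delta)\int\hat q$.*

*Proof.* Let $\beta=\delta/2$. For each non-empty $A\subseteq[N]$ with $|A|\le k$, take an interval $J_A$ of length $\beta^{|A|}$. Take also an interval $Y$ of length $\beta^{k+1}$, with all intervals disjoint. Let $p$ be uniform on $Y$, and let $q_i$ be uniform on $Y\cup\bigcup_{A\ni i}J_A$. The valid set is $\operatorname{supp}q_{i^*}$ for a uniform $i^*$.

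Each query tests at most $k$ indices. As in Lemma 1, $i^*\notin I$ with probability at least $1/2$.

On this event, consider a cell on which the set of supporting models in $I$ is a fixed non-empty set. Each valid $J_A$ in the cell is accompanied by the invalid interval $J_{A\setminus\{i^*\}}$, which is $1/\beta$ times as long. Likewise, $Y$ is accompanied by $J_I$. So at most a $2\beta=\delta$ fraction of the cell is valid. The ensemble is constant on each such cell, and it must vanish elsewhere to be integrable. ∎

### 5.4 Discrete Domains and General Programs

Theorem 1 uses densities, and rules that see only model values. For the log-losses, neither restriction is essential. A *$k$-evaluation program* receives $x\in\mathbb N$, adaptively reads $k$ of the numbers $q_1(x),\dots,q_N(x)$, and returns $\hat q(x)\ge0$. It may memorize points, hash its input, or route different inputs to different models.

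**Theorem 7.** *There are constants $c,M_0>0$ such that the following holds for either log-loss. Let $M\ge M_0$, $\varepsilon_2\le c$ and $k^2/c\le N\le\exp(e^{M/2})$. Fix a set $\Phi$ of at most $\exp(e^{M/2})$ $k$-evaluation programs. There is a family of $N$ probability mass functions on a finite set on which every learner with outputs in $\Phi$ needs more than $N/4$ queries to achieve, with probability $3/4$, invalidity at most $\varepsilon_2$ and excess loss at most $c(1/k+\Lambda/k^2)$.*

For example, $\Phi$ may contain all such programs of at most $e^{M/2}$ bits in a fixed language. The proof is in the appendix.

## A Proof of Theorem 7

We scatter the regions of Section 3.2 at random, so that no program in $\Phi$ can recognize them. Let $K$ be a large constant. Then take $c$ small and $M_0$ large in terms of $K$. Use one of the two settings
$$(u,\theta)=\Big(e,\frac1{Kk}\Big),\qquad(u,\theta)=\Big(\min\Big\{e^{M/10},\frac1{K\varepsilon_2}\Big\},\frac1{Kk^2}\Big).$$
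We prove an excess of at least $\frac1{10}\theta\log u$. This is $\Omega(1/k)$ in the first setting and $\Omega(\Lambda/k^2)$ in the second, so the larger of the two gives the theorem.

**The instance.** Put $v=ue^{-M}\le e^{-0.9M}$ and $n_0=\lceil N/v\rceil$. Independently assign each $x\in[n_0]$ a type:

- data, with probability $1/(4\theta vn_0)$;
- decoy, with probability $k/(4vn_0)$;
- private to $i$, with probability $1/(4vn_0)$ for each $i$;
- blank, with the remaining probability, which is at least $1/4$ because $N\ge1/\theta\ge k$.

A data point joins each support independently with probability $\theta$, and a decoy with probability $1/k$. A private point joins only its own support, and a blank joins none. Each model puts mass $v$ on its points, for an expected total of $3/4$, and the remainder on an extra point $0$. By a Chernoff bound, all remainders are non-negative except with probability $Ne^{-\Omega(1/v)}$.

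Let $p$ be uniform on the data points. The invalid points are the blanks and the private points of the models other than $q_{i^*}$.

**Expected values.** Fix a program. We may assume it always reads $k$ distinct models. Truncate its outputs at $\tau=e^{-0.8M}$.

Run it on a uniform $x\in[n_0]$, with each model value independently equal to $v$ with probability $s$ and zero otherwise. Runs that see exactly $j$ positive values contribute $m_j(s)=c_js^j(1-s)^{k-j}$ to the expected output, where $c_j\ge0$ does not depend on $s$. Write $c_1=\sum_ib_i$, according to which model was positive.

Over the random instance, the expected truncated mass is at least $c_0/(4\theta v)$ on the blanks, at least $b_i/(4v)$ on the points private to $i$, and at least $\frac k{4v}\sum_{j\ge2}m_j(1/k)$ on the decoys.

**Concentration.** By the exponential moment bound, a sum $\Sigma$ of independent variables in $[0,b]$ satisfies
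$$\tfrac12\mathbb E\Sigma-bz\le\Sigma\le2\mathbb E\Sigma+bz$$
with probability at least $1-2e^{-z}$. Take $z=3e^{M/2}$, and apply this to the following sums:

- each program's truncated mass on the decoys, and on the invalid points for each $i^*$;
- each program's total gain over the data points, after truncation;
- the number of data points, overall and in each support.

There are at most $5\exp(2e^{M/2})$ sums. We can therefore fix an instance with non-negative remainders on which all these bounds hold.

**The learner.** Run the learner with all private queries answered "invalid", and let $i_0$ maximize $b_i$ for the resulting program. With probability at least $3/4-1/N\ge1/2$, a uniform $i^*$ is untouched and differs from $i_0$. The actual run then returns the same program, and $\sum_{i\ne i^*}b_i\ge c_1/2$.

Suppose this program has total mass at most one and invalidity at most $\varepsilon_2$. Then
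$$\frac{c_0+\theta c_1}{8\theta v}\le2\varepsilon_2+2\tau z\le\frac3{Ku},\qquad\frac k{4v}\sum_{j\ge2}m_j(1/k)\le3 .$$
Use $G_s(t)\le e^Mt$ for runs that see at most one positive value. For the other runs, use (4) and Jensen's inequality as in Lemma 2. The expected gain of the truncated program at $s=\theta$ is at most
$$\frac{24\theta}K+12e(k\theta)^2G_s(v/k)=O\Big(\frac{\theta\log u}K\Big),$$
since $G_s(v/k)\le\min\{u/k,2\log u\}$.

Truncation changes at most $1/\tau$ points. So the program's actual total gain over the data points is at most
$$O\Big(\frac{\log u}{Kv}\Big)+(M+1)(z+1/\tau).$$
The valid model $q_{i^*}$ has total gain at least $(\frac1{8v}-z)\log u$. Since $1/v\ge e^{0.9M}$, the difference is at least $(\log u)/(10v)$ when $K$ and $M_0$ are large. There are at most $1/(\theta v)$ data points, so the excess loss is at least $\frac1{10}\theta\log u$. ∎
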